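\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Regret Analysis for Linear Bandits\\ under Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit stochastic linear bandits in which an attacker sees each action and then alters its reward, within a total budget $C$. Bogunovic, Losalka, Krause and Scarlett proved that Robust Phased Elimination has regret $\tilde O(\sqrt{dT\log(k/\delta)}+Cd^{3/2}\log T)$ when $C$ is known, and an additional $C^2$ when it is not. We derive both theorems, for the same algorithm, from one inequality that charges each epoch for the corruption its threshold fails to cover. The proof does not need the optimal arm to survive, and the Chernoff bound is its only concentration inequality. For unknown $C$, it also improves the corruption terms to $C^2/d^2$ and covers a wider range of budgets.
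\end{abstract}

\section{Introduction}

An elimination algorithm is usually analyzed by showing that its confidence bounds are valid, so that the optimal arm is never discarded. Reward corruption interferes with this plan twice. The estimates acquire a bias that has to be bounded, and if the attacker's budget is unknown, the confidence bounds may be wrong.

Bogunovic {\em et al.}~\cite{BLKS} overcame both difficulties in their two main results, which bound the regret of Robust Phased Elimination for known and for unknown budgets. They control the bias through the number of times each arm is repeated. For unknown budgets they add a second analysis, which separates safe from unsafe epochs and accumulates the damage done after the first unsafe one. The purpose of this note is to replace both analyses by one short argument.

\subsection{Problem Setting}

A set $\A_0\subset\RR^d$ of $k\ge2$ arms and a horizon $T\ge2$ are given. The arms and an unknown vector $\theta$ have Euclidean norm at most one. Round $t$ proceeds as follows:
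\begin{itemize}
\item The learner pulls $A_t\in\A_0$, and noise $\epsilon_t$ is drawn. Conditionally on $A_t$ and all earlier rounds, $\mathbb{E}[e^{\lambda\epsilon_t}]\le e^{\lambda^2/2}$ for every $\lambda\in\RR$.
\item The attacker, who knows $\theta$, $A_t$, $\epsilon_t$ and the past, picks $c_t\in\RR$, subject to $\sum_{t=1}^T|c_t|\le C$.
\item The learner sees only $Y_t=\la\theta,A_t\ra+\epsilon_t+c_t$.
\end{itemize}
Performance is measured by the regret $R_T=\sum_{t=1}^T\max_{a\in\A_0}\la\theta,a-A_t\ra$. We write $\|a\|_M^2=a^\top Ma$. As in \cite{BLKS}, $\tilde O(\cdot)$ suppresses only factors of $\log\log(dT)$.

\subsection{Related Work}

Phased elimination is described in \cite[Ch.~22]{LS}, and widening its confidence bounds against corruption goes back to Lykouris {\em et al.}~\cite{LMP} for independent arms. The known-budget analysis of \cite{BLKS} has been reused in \cite{WDZ,BLKS2}, and Wang {\em et al.}~\cite{WZL} prove an analog of the unknown-budget theorem for independent arms.

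He {\em et al.}~\cite{HZZG} obtain regret $d\sqrt T+dC$, up to logarithmic factors, by optimism with weighted regression. They bound the bias by the total corruption times the largest influence of one observation, and we borrow this step. They also handle an unknown budget by using a fixed guess for it.

The simplest earlier treatment of known budgets that we are aware of is by Liu {\em et al.}~\cite[Sec.~4]{LTWW}. They sample arms at random from a G-optimal design and obtain $O(\sqrt{dT\log(kT/\delta)}+dC\log T)$. Di and Gu~\cite{DG} reach this rate, up to logarithmic factors, even for adversarial reward vectors. The results of \cite{HZZG,LTWW,DG} concern other algorithms, and so do not imply the theorems of \cite{BLKS}. Section~\ref{sec:compare} compares the arguments.

Following the best {\em remaining} arm is an idea that Lattimore {\em et al.}~\cite{LSW} used for misspecified bandits. It also underlies \cite[App.~A.3]{BLKS}, where the difference between the budget and its guess appears in an intermediate step. Our Lemma~\ref{lem:gap} is a form of this idea that keeps the difference and applies it to every epoch. A recent alternative for uncorrupted bandits charges all later regret to the first estimation failure \cite{Wang}.

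\subsection{Contributions}

\begin{itemize}
\item We give one proof of Theorems~1 and~2 of \cite{BLKS}, with their algorithm, parameters and attacker. The individual tools are known. The simplification comes from bounding the regret for {\em arbitrary} thresholds in terms of the corruption spent in each epoch, after which each theorem is a substitution.
\item For unknown $C$, the terms $Cd^{3/2}\log T+C^2$ improve to $C^2/d^2$.
\item With other parameters, the same proof gives the bound of \cite{LTWW} quoted above.
\end{itemize}
We do not revisit the lower bounds or the contextual result of \cite{BLKS}.

\section{Algorithm and Regret Bounds}\label{sec:alg}

Fix a failure probability $\delta\in(0,1)$ and put $L=\log(2k\log_2(T)/\delta)$. Algorithm~\ref{alg} is Robust Phased Elimination, with its threshold expressed through a {\em tolerance} $B_h$. This is the amount of corruption that epoch $h$ can absorb. Matrices in epoch $h$ are viewed as operators on the span of $\A_h$, and inverses are taken there.

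\begin{algorithm}[ht]
\caption{Robust Phased Elimination \cite{BLKS}}\label{alg}
\begin{algorithmic}[1]
\Require Initial scale $m_0\ge2d$, tolerances $B_0,B_1,\ldots\ge0$
\For{$h=0,1,\dots$, with $m_h=2^hm_0$, stopping after $T$ pulls}
\State Choose a distribution $\zeta_h$ on at most $m_0$ arms of $\A_h$ such that $V_h=\sum_a\zeta_h(a)aa^\top$ is invertible and $\|a\|^2_{V_h^{-1}}\le2d$ for all $a\in\A_h$.\label{line:design}
\State Pull each $a$ in the support $\lceil m_h\max\{\zeta_h(a),1/m_0\}\rceil$ times, in a fixed order. Let $I_h$ be the set of these rounds.
\State Set $\Gamma_h=\sum_{t\in I_h}A_tA_t^\top$ and $\htheta_h=\Gamma_h^{-1}\sum_{t\in I_h}A_tY_t$.
\State Keep $\A_{h+1}=\{a\in\A_h:\max_{b\in\A_h}\la\htheta_h,b-a\ra\le\tau_h\}$, where
\[
\tau_h=4\sqrt{dL/m_h}+4dB_h/m_h .
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Design.} The distribution in Line~\ref{line:design} is obtained in \cite{BLKS} from an efficient method in \cite{Todd}. Our bounds hold for any admissible choice. So that no design theorem has to be quoted, Appendix~\ref{app:design} shows directly that one exists.

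\textbf{Parameters.} The choices in \cite{BLKS} are $m_0=4d(\log\log d+18)$, with $\log\log d$ read as $0$ for $d=1$, and truncation level $\nu=1/m_0$. Their threshold is
\[
2\sqrt{\tfrac{4d}{m_h}\log\tfrac1{\delta'}}+\tfrac{2\hat C_h}{m_h\nu}\sqrt{4d(1+\nu m_0)},
\]
where $\delta'=\delta/(2k\log_2T)$ after the rescaling that ends their proofs. They take $\hat C_h=C$ for known $C$, and $\hat C_h=\min\{\sqrt T/(m_0\log_2T),\,m_0\sqrt d\,T2^{-h}\}$ otherwise. This threshold equals $\tau_h$ with $B_h=\sqrt{2/d}\,m_0\hat C_h$, that is,
\begin{align}
B_h&=\sqrt{2/d}\;m_0C &&\text{(known $C$)},\label{eq:known}\\
B_h&=\min\Big\{\frac{\sqrt{2T/d}}{\log_2T},\ \frac{\sqrt2\,m_0^3T}{m_h}\Big\} &&\text{(unknown $C$)}.\label{eq:unknown}
\end{align}

\begin{remark}
The estimator in \cite{BLKS} first replaces each reward by the average reward of the same arm in the epoch. This preserves the total reward of each arm, and hence preserves $\sum_{t\in I_h}A_tY_t$. Their estimator is therefore exactly the least-squares estimator $\htheta_h$ above.
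\end{remark}

\subsection{Upper Bounds on Regret}

All of the bounds share the term
\[
\bar R=4\sqrt{m_0T}+164\sqrt{dTL},
\]
which is $\tilde O(\sqrt{dT\log(k/\delta)})$ for the values of $m_0$ used here. The following two theorems contain Theorems~1 and~2 of \cite{BLKS}, respectively, and are proved in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:known}
Let $C\ge0$, and run Algorithm~\ref{alg} with $m_0=4d(\log\log d+18)$ and the tolerances \eqref{eq:known}. With probability at least $1-\delta$,
\[
R_T\le\bar R+68\,m_0\sqrt d\,C\log_2T=\tilde O\Big(\sqrt{dT\log\tfrac k\delta}+Cd^{3/2}\log T\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:unknown}
Let $C\le\sqrt{2T/d}/\log_2T$, and run Algorithm~\ref{alg} with the same $m_0$ and the tolerances \eqref{eq:unknown}. With probability at least $1-\delta$,
\[
R_T\le\bar R+68\sqrt{dT}+\frac{C^2}{d^2}=\tilde O\Big(\sqrt{dT\log\tfrac k\delta}+\frac{C^2}{d^2}\Big).
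\]
\end{theorem}

The range $C\le\sqrt T/(m_0\log T)$ treated in \cite{BLKS} is included, because $m_0\log T\ge d\log_2T$. For budgets beyond our range, the trivial bound gives $R_T\le2T\le dC^2(\log_2T)^2$.

The factor $d^{3/2}$ in Theorem~\ref{thm:known} arises because \eqref{eq:known} is larger than necessary. A smaller tolerance removes the excess.

\begin{corollary}\label{cor}
Run Algorithm~\ref{alg} with $m_0=2d$ and $B_h=B$ for all $h$. If $C\le B$, then with probability at least $1-\delta$ we have $R_T=O(\sqrt{dTL}+dB\log T)$.
\end{corollary}

Taking $B=C$ recovers the bound of \cite{LTWW}. Taking the fixed guess $B=\sqrt{T/d}/\log_2T$, in the manner of \cite{HZZG}, gives regret $O(\sqrt{dTL})$ for every unknown $C\le B$.

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

Let $C_h$ be the corruption spent in epoch $h$. All three results follow from the inequality
\begin{equation}\label{eq:main}
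R_T\le\bar R+48d\sum_hB_h+4d\sum_h\frac{T}{m_h}(C_h-B_h)_+,
\end{equation}
where $x_+=\max\{x,0\}$ and the sums run over all epochs but the last. The first sum is the price of being cautious, and the second is the price of not being cautious enough. This route saves the following work.
\begin{itemize}
\item {\em Bias.} The proof in \cite{BLKS} groups observations by arm, and combines a minimum number of pulls, Jensen's inequality and the epoch length. Here it suffices that no observation has weight above $2d/m_h$.
\item {\em Concentration.} The estimator of \cite{LTWW} inverts the expected design matrix. Its error therefore includes the randomness of the sampled arms, and the rate $\sqrt d$ calls for a variance-sensitive inequality of Bernstein or Freedman type. Here the weights are fixed at the start of the epoch, so the Chernoff bound suffices and the rewards need not be bounded. The Kiefer--Wolfowitz theorem is not used either.
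\item {\em Unknown budgets.} This is the largest saving. We do not locate a first unsafe epoch, count the epochs after it, or repeat the regret calculation. The two extra geometric sums in \cite[App.~A.3]{BLKS} also disappear. It is enough to observe that a nonzero term in the last sum of \eqref{eq:main} has $T/m_h<C_h/m_0^3$.
\end{itemize}

\section{Conclusion}

The known-budget and unknown-budget guarantees for Robust Phased Elimination are two cases of \eqref{eq:main}, whose proof is about as long as the usual analysis without corruption. The linear structure is used only to bound the estimation error within an epoch. The elimination step, Lemma~\ref{lem:gap}, applies to any estimator with such an error bound.

\appendix

\section{Proofs for Section~\ref{sec:alg}}\label{app:proofs}

Until Appendix~\ref{app:budgets}, the parameters $m_0\ge2d$ and $B_h\ge0$ are arbitrary. Let $H$ be the index of the epoch containing round $T$. For $h<H$, put $C_h=\sum_{t\in I_h}|c_t|$, so that $\sum_{h<H}C_h\le C$.

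\subsection{Single Epoch Analysis}

Epoch $h$ schedules between $m_h\zeta_h(a)$ and $m_h\zeta_h(a)+m_h/m_0+1$ pulls of each of at most $m_0$ arms. Its length is thus at most $3m_h$. For $h<H$ the epoch is completed, so $\Gamma_h\succeq m_hV_h$ and $2^{h+1}\le m_h\le T$. In particular, $H\le\log_2T$.

\begin{lemma}\label{lem:error}
With probability at least $1-\delta$, for all $h<H$ and $a\in\A_h$,
\[
|\la\htheta_h-\theta,a\ra|\le2\sqrt{dL/m_h}+2dC_h/m_h.
\]
\end{lemma}

\begin{proof}
Condition on the history before epoch $h$. This fixes $\A_h$, the pulls of the epoch, and whether $h<H$. Suppose that $h<H$, fix $a\in\A_h$, and put $w_t=a^\top\Gamma_h^{-1}A_t$ for $t\in I_h$. Since $\sum_tw_tA_t=a$,
\[
\la\htheta_h-\theta,a\ra=\sum_{t\in I_h}w_t\epsilon_t+\sum_{t\in I_h}w_tc_t.
\]
Every $b\in\A_h$ has $\|b\|^2_{\Gamma_h^{-1}}\le2d/m_h$, because $\Gamma_h\succeq m_hV_h$. Hence
\[
|w_t|\le\|a\|_{\Gamma_h^{-1}}\|A_t\|_{\Gamma_h^{-1}}\le\frac{2d}{m_h},
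\qquad
\sum_{t\in I_h}w_t^2=\|a\|^2_{\Gamma_h^{-1}}\le\frac{2d}{m_h}.
\]
The first bound gives $|\sum_tw_tc_t|\le2dC_h/m_h$, whatever the attacker does. The second gives $\mathbb{E}\exp(\lambda\sum_tw_t\epsilon_t)\le\exp(\lambda^2d/m_h)$. By the Chernoff bound, $|\sum_tw_t\epsilon_t|\le2\sqrt{dL/m_h}$ except with probability at most $2e^{-L}=\delta/(k\log_2T)$. A union bound over $k$ arms and at most $\log_2T$ values of $h$ finishes the proof.
\end{proof}

\subsection{Regret Analysis}

We work on the event of Lemma~\ref{lem:error}. Put $x_h=4d(C_h-B_h)_+/m_h$, so that the error in that lemma is at most $(\tau_h+x_h)/2$. Let $M_h=\max_{a\in\A_h}\la\theta,a\ra$.

\begin{lemma}\label{lem:gap}
For $h<H$, every $a\in\A_{h+1}$ satisfies $M_0-\la\theta,a\ra\le2\tau_h+\sum_{j\le h}x_j$.
\end{lemma}

\begin{proof}
Let $b\in\A_h$ attain $M_h$. For every $a\in\A_h$, the error bounds for $a$ and $b$ give
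\begin{equation}\label{eq:compare}
M_h-\la\theta,a\ra\le\la\htheta_h,b-a\ra+\tau_h+x_h.
\end{equation}
We use this twice.
\begin{itemize}
\item If $a$ survives, then $\la\htheta_h,b-a\ra\le\tau_h$, so $M_h-\la\theta,a\ra\le2\tau_h+x_h$.
\item We have $M_h-M_{h+1}\le x_h$. This is clear if $b$ survives. Otherwise, apply \eqref{eq:compare} to a maximizer $a$ of $\la\htheta_h,\cdot\ra$ on $\A_h$, which survives and has $\la\htheta_h,b-a\ra<-\tau_h$.
\end{itemize}
Add the first inequality for epoch $h$ to the second for epochs $0,\dots,h-1$.
\end{proof}

Epoch $0$ has regret at most $2\min\{3m_0,T\}\le4\sqrt{m_0T}$. Epoch $h+1$ has at most $6m_h$ rounds, and there are $T$ rounds in all. Lemma~\ref{lem:gap} therefore gives
\begin{align*}
R_T&\le4\sqrt{m_0T}+\sum_{h<H}12m_h\tau_h+T\sum_{h<H}x_h\\
&=4\sqrt{m_0T}+48\sqrt{dL}\sum_{h<H}\sqrt{m_h}+48d\sum_{h<H}B_h+4d\sum_{h<H}\frac T{m_h}(C_h-B_h)_+.
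\end{align*}
These $m_h$ double and are at most $T$, so $48\sum_{h<H}\sqrt{m_h}\le48\sqrt T/(1-2^{-1/2})\le164\sqrt T$. This proves \eqref{eq:main} with probability at least $1-\delta$.

\subsection{Known and Unknown Corruption Budgets}\label{app:budgets}

\begin{proof}[Proof of Theorem~\ref{thm:known} and Corollary~\ref{cor}]
In both cases $B_h$ is a constant $B\ge C\ge C_h$. The last sum in \eqref{eq:main} vanishes, leaving $R_T\le\bar R+48dB\log_2T$. For the theorem, insert \eqref{eq:known} and use $48\sqrt2\le68$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
The first entry of the minimum in \eqref{eq:unknown} gives $48d\sum_{h<H}B_h\le68\sqrt{dT}$. By hypothesis, $C_h$ cannot exceed that entry. So if $C_h>B_h$, then $C_h$ exceeds the second entry, and $T/m_h<C_h/m_0^3$. Using $m_0\ge2d$, we conclude that
\[
4d\sum_{h<H}\frac T{m_h}(C_h-B_h)_+\le\frac{4d}{m_0^3}\sum_{h<H}C_h^2\le\frac{C^2}{d^2}.\qedhere
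\]
\end{proof}

\section{Existence of the Design}\label{app:design}

This appendix serves only to show that Line~\ref{line:design} can be carried out whenever $m_0\ge2d$. It is the standard exchange argument for D-optimal designs \cite{Fedorov,MSTX}.

Work on the span of $\A_h$, the case $\A_h=\{0\}$ being trivial. Choose $b_1,\dots,b_{2d}\in\A_h$, with repetitions allowed, to maximize the determinant of $S=\sum_{i\le2d}b_ib_i^\top$. The maximum is positive, since the list can contain a basis. Given $a\in\A_h$, put $b_{2d+1}=a$ and $G=S+aa^\top$. The $2d+1$ numbers $\|b_i\|^2_{G^{-1}}$ sum to $\operatorname{tr}(G^{-1}G)\le d$, so one of them is at most $1/2$. Deleting that $b_i$ leaves a list of $2d$ arms. By maximality and the rank-one determinant formula,
\[
\det S\ge\det(G-b_ib_i^\top)=\big(1-\|b_i\|^2_{G^{-1}}\big)\big(1+\|a\|^2_{S^{-1}}\big)\det S\ge\tfrac12\big(1+\|a\|^2_{S^{-1}}\big)\det S.
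\]
Thus $\|a\|^2_{S^{-1}}\le1$. The empirical distribution of $b_1,\dots,b_{2d}$ has $V_h=S/(2d)$, and so meets the requirements of Line~\ref{line:design}.

\end{document}
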